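# Adaptive multilevel splitting with mixing Markov moves: total variation approximation and limit theorems for vanishing probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract** Cérou, Del Moral, Furon and Guyader proved a central limit theorem for adaptive multilevel splitting, for a fixed probability $p$ and with exact conditional sampling. We replace exact sampling by mixing Markov moves and allow $p$ to vanish. For a score with a continuous distribution, we bound the total variation distance between the implemented and the idealized estimates. The bound depends only on the number $N$ of particles, on $\log(1/p)$, on a strong mixing coefficient of the moves, and on their variation with the level. For Metropolis or Gibbs moves with an absolute spectral gap uniform over the levels, logarithmically many moves make it small. When it tends to zero, and the survival rate and $\log(1/p)$ stay away from zero, the idealized central limit theorem holds for the implemented algorithm if and only if $\log(1/p)=o(N)$. A lognormal limit holds when $\log(1/p)=O(N)$. Under an $L^2$ contraction condition, we also prove a lognormal limit for an unbiased variant in which only a small pilot population needs the logarithmic number of moves.

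**Keywords** Rare event · Multilevel splitting · Coupling · Strong mixing · Central limit theorem

## 1 Introduction

Let $X$ have law $\mu$ and let $\Phi$ be a real score function. Estimating $p=\mathbb P(\Phi(X)>L)$ by plain simulation takes of order $1/p$ draws. Multilevel splitting instead drives $N$ particles through increasing levels of the score, replacing at each level the particles left behind. In the adaptive version, which in this setting goes back to Au and Beck (2001), each level is the empirical quantile that lets a proportion $p_0$ survive.

Cérou et al. (2012) analyzed this method when new particles are drawn independently from the exact conditional law. Write $p=r_0p_0^{n_0}$ with $n_0$ an integer and $r_0\in(p_0,1]$. Their Theorem 1 states that, for fixed $p$,

$$\frac{\sqrt N}{\sigma_0}\,\frac{\hat p-p}{p}\xrightarrow{\mathcal D}\mathcal N(0,1),\qquad \sigma_0^2=n_0\frac{1-p_0}{p_0}+\frac{1-r_0}{r_0}.\tag{1}$$

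The same idealization is made by Guyader et al. (2011) and Bréhier et al. (2015, 2016), who replace a fixed number of particles at each step. In practice, a new particle is a survivor that has undergone a few Markov moves.

Cérou and Guyader (2016) proved a central limit theorem for the implemented algorithm, under regularity conditions on the score and the kernels. Cérou et al. (2019) did so for a version acting on Markov processes. These theorems need no mixing, but they keep the model fixed as $N\to\infty$. They therefore do not say whether the Gaussian approximation sets in before $N$ reaches a power of $1/p$. Yet the experiments of Cérou et al. (2012) have $p\approx5\cdot10^{-11}$, $n_0=82$, and $N$ as small as $100$.

For general particle methods, Schweizer (2012) and Le Fay et al. (2026) give finite sample error bounds under mixing conditions. Marion et al. (2018) also allow each distribution to be chosen adaptively from a finite list. These bounds do not identify the law of the error. Bérard et al. (2014) obtain a lognormal limit when the number of steps is proportional to $N$. Their model is not adaptive, has potentials bounded away from zero, and forgets its starting point uniformly. Splitting, whose potentials are indicators, is excluded.

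Our main result, Theorem 1, couples the implemented algorithm with the idealized one. Assume that $\Phi(X)$ has a continuous distribution function. Then the two estimates are *equal* except with probability at most

$$3N^2\big(1+\log(1/p)\big)(1+\kappa)^{1/3}\alpha^{1/15}.$$

Here $\alpha$ bounds a strong mixing coefficient of the moves at all levels, and $\kappa$ measures their variation with the level. For $m$ Metropolis moves one can take $\kappa=m\log(1/p)$. The bound holds for every $N\ge2$, in any dimension, and without smoothness. When it tends to zero and $p_0$ and $\log(1/p)$ stay away from zero, (1) holds exactly in the range $\log(1/p)=o(N)$.

With an absolute spectral gap $\gamma$ at every level, Theorem 1 asks for $\gamma^{-1}$ times a logarithm of moves per particle. Theorem 2 removes this logarithm for all but about $\sqrt N$ particles, which are used to select the levels. Using a preliminary run for this purpose follows Botev and Kroese (2008).

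Section 2 treats fixed levels, and Section 3 contains the two theorems on adaptive levels. Section 4 translates the assumptions into numbers of moves, and Section 5 gives an example. Proofs are in the Appendix.

## 2 The fixed-levels method

### 2.1 Assumptions and ingredients

The state space is standard Borel and $\Phi$ is measurable. Throughout, **$\Phi(X)$ has a continuous distribution function** and $0<p<1$. For $\ell\le L$, set

$$A_\ell=\{\Phi>\ell\},\qquad \mu_\ell=\mu(\,\cdot\mid A_\ell),\qquad t(\ell)=-\log\mu(A_\ell),\qquad \tau=t(L)=\log(1/p),$$

with $\mu_{-\infty}=\mu$. We call $t(\ell)$ the depth of $\ell$, and use the same formula above $L$. Total variation is $\|\nu-\nu'\|=\sup_B|\nu(B)-\nu'(B)|$.

For each real $\ell\le L$ we are given a Markov kernel $M_\ell$ that leaves $\mu_\ell$ invariant and is jointly measurable in $\ell$ and the starting point. It represents all the moves applied to one new particle. Reversibility is not required. Each result will specify which of the following conditions it uses.

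**(G)** For all $\ell\le L$ and all $f$ with $\mu_\ell(f)=0$, we have $\|M_\ell f\|_{L^2(\mu_\ell)}\le\lambda\|f\|_{L^2(\mu_\ell)}$.

**(M)** For some $\alpha\in(0,1]$, all $\ell\le L$ and all measurable $f$ with values in $[0,1]$,
$$\mu_\ell\big(|M_\ell f-\mu_\ell(f)|\big)\le\alpha.$$

**(V)** For all real numbers $\ell_1<\dots<\ell_J=L$, there are measurable functions $H_1,\dots,H_{J-1}$ with values in $[0,1]$ such that $\sum_j\mu_{\ell_j}(H_j)\le\kappa$ and
$$\|M_u(x,\cdot)-M_{\ell_j}(x,\cdot)\|\le H_j(x)\quad\text{whenever }\ell_j\le u\le\ell_{j+1}<\Phi(x).$$

Condition (M) bounds twice the strong mixing coefficient between a stationary particle and its image. It follows from (G), with $\alpha=\lambda$ if $0<\lambda\le1$, but it does not require a spectral gap. Condition (V) holds automatically for the usual Metropolis and Gibbs moves (Section 4).

### 2.2 The algorithm

Take levels $-\infty=u_0<u_1\le\dots\le u_{n+1}=L$. For this algorithm we abbreviate $A_{u_k},\mu_{u_k},M_{u_k}$ to $A_k,\mu_k,M_k$, and put $p_k=\mu_k(A_{k+1})$.

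**Algorithm 1**

*Initialization.* Generation $0$ consists of $N$ independent draws from $\mu$.

*Iterations.* For $k=0,\dots,n$, let $\check p_k$ be the proportion of generation $k$ lying in $A_{k+1}$. If it is zero, return $0$. Otherwise, if $k<n$, create the $N$ members of generation $k+1$ independently, each by applying $M_{k+1}$ to a uniformly chosen particle in $A_{k+1}$.

*Output.* $\check p=\prod_{k=0}^n\check p_k$.

### 2.3 Fluctuations

Define
$$Q_kf=p_k^{-1}\mathbf 1_{A_{k+1}}M_{k+1}f,\qquad h_{n+1}=1,\qquad h_k=Q_kh_{k+1},$$
$$v_k=\operatorname{Var}_{\mu_k}(h_k),\qquad \sigma^2=\sum_{k=0}^nv_k,\qquad s^2=\sum_{k=0}^n\frac{1-p_k}{p_k}.$$
It is classical that $\check p$ is unbiased and that, for a fixed model, $\sigma^2$ is its relative asymptotic variance (Del Moral 2004).

In all our limit theorems, the state space, $\mu$, $\Phi$, the levels and the kernels may depend on $N$.

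**Proposition 1** *Assume (G), and $p_k\ge q>\lambda^2$ for all $k$. Then*
$$s^2\le\sigma^2\le\frac{q}{q-\lambda^2}\,s^2.\tag{2}$$
*Suppose moreover that, as $N\to\infty$, $q$ is fixed, $\lambda\le\bar\lambda$ for a fixed $\bar\lambda<\sqrt q$, and $n+1=O(\min(\tau,N))$. Then*
$$\frac{\sqrt N}{\sigma}\Big(\log\frac{\check p}{p}+\frac{\sigma^2}{2N}\Big)\xrightarrow{\mathcal D}\mathcal N(0,1).\tag{3}$$

Deriving $L^r$ stability of the operators $Q_k$ from a spectral gap is an idea of Eberle and Marinelli (2013) and Schweizer (2012). We combine it with a localization argument, so that no hyperboundedness is needed.

*Remark.* The upper bound in (2) is sharp. For $M_\ell(x,\cdot)=\lambda\delta_x+(1-\lambda)\mu_\ell$ and $p_k\equiv q$, recursion (6) below gives $v_k=\frac{1-q}{q}\sum_{j=0}^{n-k}(\lambda^2/q)^j$. As $n\to\infty$, the ratio $\sigma^2/s^2$ tends to $q/(q-\lambda^2)$ if $\lambda^2<q$, and to infinity otherwise.

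## 3 The adaptive method

### 3.1 The algorithm

**Algorithm 2**

*Parameters.* Integers $1\le N_0<N$, with $p_0=N_0/N$.

*Initialization.* Draw $N$ independent particles from $\mu$.

*Iterations.* For $k=1,2,\dots$:

1. Sort the particles by score, breaking ties arbitrarily. Let $\hat L_k$ be the $(N-N_0)$-th smallest score. If $\hat L_k>L$, set $\hat n=k-1$ and stop.
2. Kill the $N-N_0$ lowest particles. The others are the survivors.
3. Start the next generation either empty or with all the survivors. This choice is made once for the whole run.
4. Until the new generation has $N$ members, choose a parent $x$ among the survivors and add a draw from $M_{\hat L_k}(x,\cdot)$.

*Output.* $\hat p=\hat r\,p_0^{\hat n}$, where $\hat r$ is the proportion of the last generation in $A_L$. If the run never stops, put $\hat p=0$.

Parents may be chosen by any rule based on the past and on auxiliary randomness. Starting empty covers the implementation of Cérou et al. (2012). Keeping the survivors, with $N_0=N-1$, gives the last particle method of Guyader et al. (2011), which is also the sampling scheme of nested sampling (Skilling 2006).

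The *idealized algorithm* is the case $M_\ell(x,\cdot)=\mu_\ell$. We mark its outputs with a star.

### 3.2 Comparison with the idealized algorithm

**Theorem 1** *Assume (M) and (V), and put*
$$\Delta=3N^2(1+\tau)(1+\kappa)^{1/3}\alpha^{1/15}.\tag{4}$$
*For all $1\le N_0<N$, Algorithm 2 can be coupled with its idealized version so that, with probability at least $1-\Delta$,*
$$\hat p=\hat p^*,\qquad \hat n=\hat n^*,\qquad |t(\hat L_k)-t(\hat L_k^*)|\le\Delta\quad(1\le k\le\hat n).$$
*In particular, the laws of $\hat p$ and $\hat p^*$ are within $\Delta$ in total variation.*

Condition (M) concerns a stationary starting point and a deterministic level. In the algorithm, the level is the score of a particle that may be a relative of the parent, so (M) cannot be applied directly. The proof cuts the range of scores into thin cells and couples only the cells of the particles. Two ingredients make this possible. The first is a family of good starting points, built backwards over the cells, which the particles rarely leave. The second is an estimate on pairs of particles, showing that a parent rarely feels the position of the level inside its cell.

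**Corollary 1** *Let $N\to\infty$. Assume (M) and (V) with $\Delta\to0$, and assume that $p_0$ and $\tau$ stay bounded away from zero. Let $\sigma_0^2$ be as in (1).*

*(i) If $\tau=O(N)$, then*
$$\frac{\sqrt N}{\sigma_0}\Big(\log\frac{\hat p}{p}+\frac{\sigma_0^2}{2N}\Big)\xrightarrow{\mathcal D}\mathcal N(0,1).$$

*(ii) The convergence (1) holds if and only if $\tau=o(N)$.*

*Remarks.*

1. The idealized kernels satisfy (M) for every $\alpha>0$, and (V) with $\kappa=\tau$. Theorem 1 of Cérou et al. (2012) is thus the special case of (ii) with these kernels and fixed $p$ and $p_0$.
2. Any confidence interval computed from $\hat p$ keeps its idealized coverage up to $\Delta$, even for small $N$. For example, if $N_0=N-1$, then $\hat n$ is within $\Delta$ of the Poisson law with mean $N\tau$ found in the idealized case by Guyader et al. (2011).
3. With the order statistic used here, $\hat p^*$ is unbiased (Bréhier et al. 2015). This is consistent with the centering in (i).

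### 3.3 Levels chosen by a small population

Fix $p_0\in(0,1)$ and let $N$ be large.

**Algorithm 3** Run Algorithm 2 with $N'=\lceil\sqrt N\rceil$ particles, $\lfloor p_0N'\rfloor$ survivors and kernels $M'_\ell$, for at most $N^2$ steps. Sort those levels of this pilot run that do not exceed $L$. Use them in Algorithm 1, with $N$ new particles and kernels $M_\ell$, and return $\check p$.

The variance $\sigma^2$ is now a function of the random levels.

**Theorem 2** *The output of Algorithm 3 is unbiased. Let $N\to\infty$, with $\tau$ bounded away from zero and $\tau=O(N)$. Assume that the pilot kernels satisfy (M) and (V), and that (4), computed for the pilot run, tends to zero. Assume that the kernels $M_\ell$ satisfy (G) with $\lambda\le\bar\lambda$, for a fixed $\bar\lambda<\sqrt{p_0}$. Then (3) holds, and*
$$1-o_{\mathbb P}(1)\le\frac{\sigma^2}{\sigma_0^2}\le\frac{p_0}{p_0-\lambda^2}+o_{\mathbb P}(1).$$
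*If $\lambda\to0$, however slowly, then (3) holds with $\sigma_0$ in place of $\sigma$.*

## 4 Tuning the algorithm

### 4.1 Choice of the kernel

Usually $M_\ell=K_\ell^m$, where $K_\ell$ is one of the following moves.

- *Metropolis move.* Propose a point from a fixed $\mu$-reversible kernel $K$. Accept it if it lies in $A_\ell$, and stay put otherwise.
- *Gibbs move.* Fix a joint law for a pair $(X,Y)$ with $X\sim\mu$. From $x$, draw $y$ from the law of $Y$ given $X=x$. Then draw from the law of $X$ given $Y=y$, conditioned on $A_\ell$. Stay put if $A_\ell$ has conditional probability zero.

**Proposition 2** *In both cases, $M_\ell=K_\ell^m$ satisfies (V) with $\kappa=m\tau$. Suppose also that, for some $\gamma\in(0,1]$, every $K_\ell$ has norm at most $1-\gamma$ on the centered functions of $L^2(\mu_\ell)$. Then, for $\varepsilon\in(0,1)$, we have $\Delta\le\varepsilon$ as soon as*
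$$m\ge\frac{30}{\gamma}\log\frac{5N^2(1+\tau)^2}{\gamma\varepsilon}.\tag{5}$$

If the proposal is retuned at $b$ prescribed levels, it suffices to add $2b$ to $\kappa$, by taking $H_j=1$ on the intervals that contain these levels.

### 4.2 Number of moves

For given $N$ and $\gamma$, the bound (5) grows like $\log\log(1/p)$. In Algorithm 3, it is enough to give $\lceil\gamma^{-1}\log(1/p_0)\rceil$ moves to each of the $N$ main particles, since then $\lambda\le p_0$. Give the pilot particles the number (5), with $N'$ in place of $N$ and $\varepsilon=1/N$. For $\tau=O(N)$, they account for a fraction $O(N^{-1/2}\log(N/\gamma))$ of the moves.

Without a spectral gap, mixing from a warm start can be used, as in Marion et al. (2018). Indeed, (M) holds for any $\alpha\in(0,1]$ with
$$\alpha\ge2\sup_\ell\ \sup_{\nu\le2\mu_\ell}\|\nu M_\ell-\mu_\ell\|,$$
where $\nu$ ranges over probability measures. To see this, put $g=M_\ell f-\mu_\ell(f)$, and let $S$ be one of $\{g>0\}$ and $\{g\le0\}$ with $\mu_\ell(S)\ge1/2$. Then $\mu_\ell(|g|)=2|\mu_\ell(g\mathbf 1_S)|$, and we take $\nu=\mu_\ell(\cdot\mid S)$.

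The constants in (4) and (5) are not optimized. We do not know whether the conclusions of Corollary 1 hold for Algorithm 2 itself when $\lambda\to0$ arbitrarily slowly.

## 5 An application to Gaussian inputs

Let $\mu=\mathcal N(0,I_d)$ and suppose that the sets $A_\ell$ are convex. Use the Gibbs move with $Y=X+\sqrt\theta\,W$, where $W$ is an independent standard Gaussian vector. This is the proximal sampler, whose contraction under a Poincaré inequality is known (Chen et al. 2022). We recall a short argument.

The law $\mu_\ell$ satisfies the Poincaré inequality with constant $1$ (Brascamp and Lieb 1976). For bounded $g$, put $Pg(x)=\mathbb E\,g(x+\sqrt\theta W)$. Then $\nabla Pg(x)=\theta^{-1/2}\mathbb E[g(x+\sqrt\theta W)W]$, so Bessel's inequality gives $|\nabla Pg(x)|^2\le\theta^{-1}\operatorname{Var}(g(Y)\mid X=x)$. For $X\sim\mu_\ell$ it follows that
$$\operatorname{Var}Pg(X)\le\theta^{-1}\big(\operatorname{Var}g(Y)-\operatorname{Var}Pg(X)\big).$$
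Hence $K_\ell=PP^*$ has norm at most $1/(1+\theta)$ on centered functions. So (5) applies with $\gamma=\theta/(1+\theta)$, whatever $d$, $\Phi$ and $p$. This counts Gibbs moves; the cost of each truncated Gaussian draw is a separate matter.

The example also shows why positions cannot be coupled. Take $\Phi(x)=x_1$. Each of the other $d-1$ coordinates of a stationary parent has correlation $(1+\theta)^{-m}$ with that of its child. For fixed $m$, the total variation distance between this pair and an independent pair tends to $1$ as $d\to\infty$. The bound (4) is unaffected.

## Appendix: Proofs

We use the following standard facts.

- *Marcinkiewicz–Zygmund.* If $\eta$ is the empirical measure of $N$ independent draws from $\nu$ and $r\ge2$, then $\mathbb E|(\eta-\nu)(g)|^r\le C_rN^{-r/2}\nu(|g|^r)$.
- *Von Bahr–Esseen.* Martingale differences satisfy $\mathbb E|\sum d_k|^a\le2\sum\mathbb E|d_k|^a$ for $1\le a\le2$.
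- *Lenglart.* If the predictable quadratic variations of square integrable martingales started at zero are $O_{\mathbb P}(1)$, so are their absolute maxima and their sums of squared increments.
- *Martingale central limit theorem* (Helland 1982). Terminal values of square integrable martingales started at zero converge to $\mathcal N(0,1)$ in either of two cases. In the first, time is discrete, the predictable quadratic variation tends to $1$ in probability, and Lyapunov's condition holds. In the second, the quadratic variation tends to $1$ in probability and the jumps are bounded by constants tending to $0$.

### Proof of Proposition 1

Invariance gives $\mu_kQ_k=\mu_{k+1}$, so $\mu_k(h_k)=1$. Also $\mu_k(h_k^2)=p_k^{-1}\mu_{k+1}((M_{k+1}h_{k+1})^2)$, that is,
$$v_k=\frac{1-p_k}{p_k}+\frac1{p_k}\operatorname{Var}_{\mu_{k+1}}(M_{k+1}h_{k+1}).\tag{6}$$
The last term lies between $0$ and $\lambda^2v_{k+1}/q$, where $v_{n+1}=0$. Summing over $k$ proves (2).

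We turn to (3). Since $s^2\ge\sum_k\log(1/p_k)=\tau$, the assumptions give $\sigma^2\asymp n+1=O(N)$. Below, $C$ denotes constants independent of $N$ and $k$.

*Step 1: contraction in $L^r$.* The operator $f\mapsto M_kf-\mu_k(f)$ has norm at most $\bar\lambda$ on $L^2(\mu_k)$ and at most $2$ on $L^\infty(\mu_k)$. By Riesz–Thorin interpolation, if $\mu_{k+1}(f)=0$, then
$$\|Q_kf\|_{L^r(\mu_k)}=p_k^{1/r-1}\|M_{k+1}f\|_{L^r(\mu_{k+1})}\le\rho\|f\|_{L^r(\mu_{k+1})},\qquad\rho=q^{1/r-1}\bar\lambda^{2/r}2^{1-2/r}.$$
As $r\downarrow2$, $\rho$ tends to $\bar\lambda/\sqrt q<1$. Fix $r\in(2,4]$ with $\rho<1$. We have $h_k-1=Q_k(h_{k+1}-1)+(Q_k1-1)$ and $|Q_k1-1|\le1/q$. Therefore $\mu_k(h_k^r)\le C$.

*Step 2: localization.* Let $\mathcal F_k$ be generated by generations $0,\dots,k$, with $\mathcal F_{-1}$ trivial. Let $\eta_k$ be the empirical measure of generation $k$, and $\nu_k$ the conditional law of one of its members given $\mathcal F_{k-1}$. Put $Z_k=\prod_{j<k}\check p_j/p_j$. After extinction, $Z_k$, $Z_k\eta_k$ and $Z_k\nu_k$ are zero.

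By construction, $Z_{k+1}\nu_{k+1}=Z_k\eta_kQ_k$. Hence
$$\mathbb E[Z_k\nu_k(f)]=\mu_k(f),\qquad Z_k\nu_k(f)-\mu_k(f)=\sum_{j<k}Z_j(\eta_j-\nu_j)(Q_j\cdots Q_{k-1}f).\tag{7}$$

Set $\omega=\log N$. Let $S_{-1}$ be the sure event, and for $0\le k\le n$ let
$$S_k=\{\omega^{-1}\le Z_j\le\omega\ \text{ and }\ |\nu_j(h_j)-1|\le\tfrac12\ \text{ for all }j\le k\}\in\mathcal F_{k-1}.$$
The Marcinkiewicz–Zygmund inequality and the first identity in (7) give
$$\mathbb E\big|\mathbf 1_{\{Z_j\le\omega\}}Z_j(\eta_j-\nu_j)(g)\big|^r\le C\omega^{r-1}N^{-r/2}\mu_j(|g|^r).$$
The $Q_j$ preserve centering. So Step 1, the second identity in (7) and Minkowski's inequality yield
$$\|\mathbf 1_{S_{k-1}}Z_k\nu_k(f)\|_{L^r(\mathbb P)}\le C\omega N^{-1/2}\|f\|_{L^r(\mu_k)}\quad\text{if }\mu_k(f)=0.\tag{8}$$

Put $W_k=Z_k\nu_k(h_k)$ for $k\le n$, and $W_{n+1}=\check p/p$. Then $W_0=1$ and $W_{k+1}=Z_k\eta_k(h_k)$. Let
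$$\Theta=\max_{k\le n}\mathbf 1_{S_{k-1}}|W_k-Z_k|.$$
Applying (8) to $h_k-1$ gives $\|\Theta\|_r\le C\omega N^{1/r-1/2}$. Thus $\omega\Theta\to0$ in probability. On $S_k$ we have $|\nu_k(h_k)-1|\le\omega\Theta$.

*Step 3: quadratic variation.* Define the martingale differences
$$D_k=\mathbf 1_{S_k}\frac{(\eta_k-\nu_k)(h_k)}{\nu_k(h_k)},\qquad\text{so that}\qquad N\,\mathbb E[D_k^2\mid\mathcal F_{k-1}]=\mathbf 1_{S_k}\Big(\frac{\nu_k(h_k^2)}{\nu_k(h_k)^2}-1\Big).$$
Write $h_k^2=\min(h_k^2,b)+(h_k^2-b)_+$. Apply (8) to the first part after centering it, and (7) to the second. Since $Z_k\ge1/\omega$ on $S_k$,
$$\mathbb E\big[\mathbf 1_{S_k}|\nu_k(h_k^2)-\mu_k(h_k^2)|\big]\le C\omega^2bN^{-1/2}+C\omega b^{1-r/2}.$$
For $b=N^{1/4}$ this tends to zero uniformly in $k$. Together with Step 2 and $\sigma^2\asymp n+1$, this gives
$$N\sum_k\mathbb E[D_k^2\mid\mathcal F_{k-1}]=\sum_k\mathbf 1_{S_k}v_k+o_{\mathbb P}(\sigma^2).\tag{9}$$

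By (7), $\mathbb E[\mathbf 1_{S_k}\nu_k(h_k^r)]\le C\omega$, so $\mathbb E|D_k|^r\le C\omega N^{-r/2}$. It follows that $\max_k|D_k|\to0$ in probability. The von Bahr–Esseen inequality also gives
$$\frac{\sqrt N}{\sigma}\Big\|\sum_k\big(D_k^2-\mathbb E[D_k^2\mid\mathcal F_{k-1}]\big)\Big\|_{r/2}\le C\omega\frac{(n+1)^{2/r-1/2}}{\sqrt N}\le C\omega N^{2/r-1}\to0.\tag{10}$$

*Step 4: removing the localization.* By (9) and Lenglart's inequality, $\max_k|\sum_{j\le k}D_j|$ and $\sum_kD_k^2$ are $O_{\mathbb P}(1)$. Since $\max_k|D_k|\to0$ in probability,
$$U:=\max_k\Big|\sum_{j\le k}\log(1+D_j)\Big|=O_{\mathbb P}(1).$$
The event $\{e^U\le\omega/2,\ \omega\Theta\le1/2\}$ therefore has probability tending to $1$. On this event, suppose that $S_{k-1}$ holds. Then $W_k=\prod_{j<k}(1+D_j)$ lies in $[2/\omega,\omega/2]$, and $|Z_k-W_k|\le1/(2\omega)$. Thus $Z_k\in[1/\omega,\omega]$ and $|\nu_k(h_k)-1|\le1/2$, so $S_k$ holds. By induction, $\mathbb P(S_n)\to1$.

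*Step 5: conclusion.* On $S_n$ we have $\log(\check p/p)=\sum_k\log(1+D_k)$. By (9), (10) and $\sigma^2=O(N)$,
$$\log\frac{\check p}p=\sum_kD_k-\frac{\sigma^2}{2N}+o_{\mathbb P}\Big(\frac\sigma{\sqrt N}\Big).$$
Split each $D_k$ into its $N$ conditionally independent terms, one per particle, and divide by $\sigma/\sqrt N$. By (9) and Step 4, the predictable quadratic variation of this martingale array tends to $1$. The sum of the $r$-th absolute moments of its increments is at most $C\omega((n+1)N)^{1-r/2}$, which tends to $0$. The martingale central limit theorem gives (3). ∎

### Proof of Theorem 1

We first recall the law of the idealized algorithm; compare Bréhier et al. (2015). Let $w_1,w_2,\dots$ be the periodic sequence that repeats $N,N-1,\dots,N_0+1$. Let $I(\cdot)$ be the counting process whose waiting times are independent exponential variables with rates $w_1,w_2,\dots$

**Lemma 1** *The idealized algorithm can be realized so that $t(\hat L_k^*)$ is the time of jump number $k(N-N_0)$ of $I$, and*
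$$\hat n^*=\Big\lfloor\frac{I(\tau)}{N-N_0}\Big\rfloor,\qquad\hat p^*=\prod_{i\le I(\tau)}\Big(1-\frac1{w_i}\Big).$$
*The expected number of particles it creates is at most $N^2(1+\tau)$.*

*Proof* By continuity of the distribution function, the score of a draw from $\mu_\ell$ has depth $t(\ell)$ plus a standard exponential variable. By lack of memory, given the depths of the particles killed so far, the survivors also exceed the current depth by independent standard exponential variables. So, under either choice in step 3, the first $N-N_0$ spacings of a generation are independent exponential variables with rates $N,\dots,N_0+1$, independent of the earlier spacings. The product telescopes to $p_0$ over a full period, and to $\hat r^*$ over the last incomplete one. At most $N(1+I(\tau))$ particles are created, and $\mathbb EI(\tau)\le N\tau$. ∎

*Cells.* Put
$$J=\lfloor\alpha^{-1/5}\rfloor,\qquad\delta=\tau/J,\qquad\epsilon=(1+\tau)/J\le2(1+\tau)\alpha^{1/5}.$$
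Choose $-\infty=\ell_0<\ell_1<\dots<\ell_J=L$ with $t(\ell_j)=j\delta$. The cells are $\Gamma_j=\{\ell_j<\Phi\le\ell_{j+1}\}$ for $j<J$, and $\Gamma_J=A_L$. Let $\chi(x)$ be the index of the cell containing $x$.

Two elementary facts will be used. First,
$$\mu_{\ell_i}(f)\le\mu_{\ell_j}(f)\quad\text{if }i\le j,\ f\ge0,\text{ and }f=0\text{ outside }A_{\ell_j}.\tag{11}$$
Second, if $\ell_i\le u\le\ell_{i+1}$, then
$$\|\mu_u-\mu_{\ell_i}\|\le\delta\qquad\text{and}\qquad\mu_u(\Gamma_j)\le\delta\ \text{ for all }j<J.\tag{12}$$

Take $H_1,\dots,H_{J-1}$ from (V). We may set $H_j=0$ outside $A_{\ell_j}$. Put $\kappa_j=\mu_{\ell_j}(H_j)$, so that $\sum_j\kappa_j\le\kappa$. To include the initialization, define $M_{\ell_0}(x,\cdot)=\mu$.

**Lemma 2** *There are measurable sets $E_i\subset A_{\ell_i}$, $0\le i<J$, with $E_0=\emptyset$ and the following property. Put $B_i=\bigcup_{i<j<J}E_j$. If $x\in A_{\ell_i}\setminus E_i$ and $Y\sim M_{\ell_i}(x,\cdot)$, then:*

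*(a) $\mathbb P(Y\in B_i)\le4/J$;*

*(b) the law of $\chi(Y)$ is within $1/J$ of the law of $\chi$ under $\mu_{\ell_i}$;*

*(c) $\mathbb P(\chi(Y)=j)\le\epsilon$ for $j<J$;*

*(d) $\mathbb EH_j(Y)\le\kappa_j+J^{-2}$ for $i<j<J$.*

*Proof* We proceed backwards from $i=J-1$. When $E_i$ is to be defined, $B_i$ is already known. Consider the $2J+1\le3J$ functions
$$\mathbf 1_{\Gamma_0},\dots,\mathbf 1_{\Gamma_J},\quad H_1,\dots,H_{J-1},\quad\mathbf 1_{B_i}.$$
Let $E_i$ be the set of $x\in A_{\ell_i}$ such that $|M_{\ell_i}f(x)-\mu_{\ell_i}(f)|>J^{-2}$ for at least one of these functions $f$. Clearly $E_0=\emptyset$.

By (M) and Markov's inequality, $\mu_{\ell_i}(E_i)\le3J^3\alpha$. This bound does not depend on $B_i$, so errors do not compound along the recursion. By (11), $\mu_{\ell_i}(B_i)\le3J^4\alpha\le3/J$, which gives (a). The distance in (b) is at most $(J+1)/(2J^2)\le1/J$. Assertion (c) follows from (12), and (d) from (11). ∎

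*The coupling.* We run the two algorithms together, one birth at a time, until they stop or a *failure* occurs. After a failure they continue independently.

Each birth has an index $i$. The first $N$ births have index $0$, and for them we take $X=Y=X^*\sim\mu$. At a later birth with no previous failure, the two current levels $u$ and $u^*$ will be shown to lie in the same interval $(\ell_i,\ell_{i+1}]$. This defines its index. Let $x$ be the parent chosen by the implemented algorithm. Conditionally on the past, draw
$$X\sim M_u(x,\cdot),\qquad Y\sim M_{\ell_i}(x,\cdot),\qquad X^*\sim\mu_{u^*},$$
so that $(X,Y)$ and $(\chi(Y),\chi(X^*))$ are both maximally coupled. The two couplings are glued along $Y$, which can be done measurably on a standard Borel space. The implemented algorithm receives $X$ and the idealized one receives $X^*$. Each therefore has its correct law.

A birth, initial or not, is a failure if one of the following occurs:

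- (F1) $X\ne Y$;
- (F2) $Y\in B_i$, or $\chi(Y)\ne\chi(X^*)$;
- (F3) $\chi(X^*)=i$, or $X^*$ falls in a cell other than $\Gamma_J$ that already contains a member of the idealized generation being formed.

In the absence of failure, each completed generation has three properties:

- corresponding particles of the two systems lie in the same cell;
- each cell other than $\Gamma_J$ holds at most one particle of each system;
- all occupied cells have an index larger than the index at which the generation was formed.

These properties hold for the first generation by (F3). Suppose that they hold for some generation. An algorithm stops exactly when fewer than $N-N_0$ of its particles lie outside $\Gamma_J$. So the two stop together, and then return the same estimate. Otherwise they kill corresponding particles, and their levels are scores of corresponding particles in one cell $\Gamma_i$, with $i<J$. This index is larger than the previous one, and all survivors lie in higher cells. The absence of (F1)–(F3) then gives the three properties for the next generation.

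Consequently, a parent $x$ used at index $i$ before any failure satisfies $\Phi(x)>\ell_{i+1}$. It was born at an index $i'<i$, so it lies outside $B_{i'}\supset E_i$. Lemma 2 therefore applies at every birth up to and including the first failure.

If there is no failure, the conclusions of the theorem hold, because corresponding depths differ by at most $\delta\le2\tau\alpha^{1/5}\le\Delta$. It remains to bound the probability of a failure.

*Failures (F2) and (F3).* By (a), (b) and (12), their total conditional probability at one birth is at most
$$\frac4J+\frac1J+\delta+N\delta\le3N\epsilon.\tag{13}$$

*Failure (F1).* This cannot occur at an initial birth. At a later one, (V) bounds its conditional probability by $H_{\chi(y)}(x)$, where $y$ is the particle whose score is the current level. As $x$ and $y$ are selected adaptively, we sum over all possible pairs.

Number the births $1,2,\dots$ Let $G_a$ be the event that birth $a$ takes place with no earlier failure. It is determined before that birth. On $G_a$, write $i_a$ and $Y_a$ for the index and the variable $Y$ of birth $a$. For $a\ne b$, put
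$$\Psi_{a,b}=H_{\chi(Y_b)}(Y_a)\quad\text{on }G_a\cap G_b\cap\{i_a<\chi(Y_b)<J\},$$
and $\Psi_{a,b}=0$ elsewhere. We claim that
$$\mathbb E\Psi_{a,b}\le\epsilon\sum_{j=1}^{J-1}(\kappa_j+J^{-2})\le\epsilon(1+\kappa).\tag{14}$$

If $a<b$, conditioning on the past of birth $b$ and using (c) gives
$$\mathbb E\Psi_{a,b}\le\epsilon\,\mathbb E\Big[\mathbf 1_{G_a}\sum_{i_a<j<J}H_j(Y_a)\Big].$$
Then (d), applied at birth $a$, yields (14). If $b<a$, conditioning on the past of birth $a$ and using (d) gives
$$\mathbb E\Psi_{a,b}\le\sum_{j=1}^{J-1}(\kappa_j+J^{-2})\,\mathbb P(G_b,\ \chi(Y_b)=j).$$
Then (c), applied at birth $b$, yields (14).

At a non-initial birth with no earlier failure, we have $x=Y_a$ and $y=Y_b$ for two distinct earlier births, and $i_a<\chi(y)<J$. Thus $H_{\chi(y)}(x)=\Psi_{a,b}$. The particle $y$ is killed when it defines a level, so a given pair $(a,b)$ serves for at most $N$ births.

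*Conclusion.* Let $\bar b\ge3$. By (13) and (14), the probability of a failure at a birth numbered at most $\bar b$ is at most
$$3N\bar b\,\epsilon+N\bar b^2\epsilon(1+\kappa)\le4N\bar b^2(1+\tau)(1+\kappa)\alpha^{1/5}.$$
A later first failure requires the idealized algorithm to create more than $\bar b$ particles. By Lemma 1, this has probability at most $N^2(1+\tau)/\bar b$.

Take $\bar b=(1+\kappa)^{-1/3}\alpha^{-1/15}$. If $\bar b<3$, then $\Delta>1$ and there is nothing to prove. Otherwise, since $N\ge2$, the two probabilities add up to at most
$$(4N+N^2)(1+\tau)/\bar b\le\Delta.\qquad∎$$

### Proof of Corollary 1

By Theorem 1, it suffices to treat $\hat p^*$. Put $a=\log(1/p_0)$ and
$$V(z)=\lfloor z/a\rfloor\frac{1-p_0}{p_0}+e^{z-a\lfloor z/a\rfloor}-1,\qquad z\ge0.$$
This function is continuous, vanishes at $0$, and has slope between $1$ and $1/p_0$. Moreover $\sigma_0^2=V(\tau)$, so $\tau\le\sigma_0^2\le\tau/p_0$.

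(i) The process $R(z)=\sum_{i\le I(z)}w_i^{-1}-z$ is a martingale with jumps at most $1/N_0$. Its quadratic variation at time $\tau$ is $[R]=\sum_{i\le I(\tau)}w_i^{-2}$, and $\mathbb ER(\tau)^2=\mathbb E[R]\le\tau/N_0$. Expanding the logarithms in Lemma 1 gives
$$\log(\hat p^*/p)=-R(\tau)-\tfrac12[R]\,(1+O(1/N)).\tag{15}$$
For $\tau=O(N)$, this is $O_{\mathbb P}(\sqrt{\tau/N})$.

Telescoping over each period gives the identity
$$N\sum_{i\le I(\tau)}\frac1{w_i(w_i-1)}=\hat n^*\frac{1-p_0}{p_0}+\frac{1-\hat r^*}{\hat r^*}=V\big(\log(1/\hat p^*)\big).$$
The left side is $N[R](1+O(1/N))$. The right side is $\sigma_0^2+O_{\mathbb P}(\sqrt{\tau/N})$, by the bound on the slope of $V$. Hence $N[R]/\sigma_0^2\to1$ in probability.

The jumps of $\sqrt N R/\sigma_0$ are $O(N^{-1/2})$, so $\sqrt NR(\tau)/\sigma_0$ is asymptotically standard normal. Finally, $[R]-\sigma_0^2/N=o_{\mathbb P}(\sigma_0/\sqrt N)$ because $\sigma_0^2=O(N)$. Substituting in (15) proves (i).

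(ii) If $\tau=o(N)$, then $\sigma_0/\sqrt N\to0$, and (1) follows from (i) by exponentiation. Conversely, the variable in (1) is at least $-\sqrt N/\sigma_0\ge-\sqrt{N/\tau}$. It can converge to $\mathcal N(0,1)$ only if $N/\tau\to\infty$. ∎

### Proof of Theorem 2

Given the pilot run, the second stage is Algorithm 1 with deterministic levels. It is therefore unbiased.

Realize the idealized pilot run as in Lemma 1, and continue it beyond $L$. The ratios $\exp(t(\hat L^*_k)-t(\hat L^*_{k+1}))$, $k\ge0$, with $\hat L_0^*=-\infty$, are distributed as one minus the order statistic of rank $N'-\lfloor p_0N'\rfloor$ among $N'$ independent uniform variables. By the Dvoretzky–Kiefer–Wolfowitz inequality, each differs from $\lfloor p_0N'\rfloor/N'$ by more than $N^{-1/5}$ with probability at most $2\exp(-2N^{1/10})$.

So, with probability tending to $1$, the first $N^2$ ratios are all $p_0+o(1)$. The run then crosses $L$ after $O(\tau)=O(N)$ steps. By Theorem 1, with probability tending to $1$, the actual pilot levels satisfy
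$$\max_{k<n}|p_k-p_0|\le e_N,\qquad p_n\ge p_0-e_N,\qquad n+1\le C\tau,\tag{16}$$
for some deterministic sequence $e_N\to0$.

Fix $q\in(\bar\lambda^2,p_0)$. Proposition 1 applies to every deterministic sequence of level choices satisfying (16). Its convergence is therefore uniform over these choices, for otherwise one could select a sequence that contradicts it. Conditioning on the pilot run proves (3).

Next, let $a$ and $V$ be as in the previous proof, and put $z=\min(a,\log(1/p_n))$. Under (16),
$$\tau=na+z+o(n+1),\qquad s^2=V(na+z)+o(n+1).$$
Since $V$ is Lipschitz and $n+1\le C\sigma_0^2$, we obtain $s^2=\sigma_0^2(1+o(1))$. Inequality (2), with $q=p_0-e_N$, gives the bounds on $\sigma^2/\sigma_0^2$.

If $\lambda\to0$, then $\sigma/\sigma_0\to1$ in probability and $(\sigma^2-\sigma_0^2)/N=o_{\mathbb P}(\sigma_0/\sqrt N)$. The last assertion follows. ∎

### Proof of Proposition 2

Let $H_j(x)$ be the probability that the $K_{\ell_j}$ chain started at $x$ visits $\{\ell_j<\Phi\le\ell_{j+1}\}$ at one of the times $1,\dots,m$. For $u\in[\ell_j,\ell_{j+1}]$, run the $K_u$ chain from $x$ with the same random inputs. For Metropolis moves, these are the proposals. For Gibbs moves, they are the variable $y$ and a sequence of independent draws from the law of $X$ given $Y=y$, from which each chain takes the first one above its level.

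The two chains agree until the first one visits the set above. This gives the pointwise inequality in (V). By stationarity,
$$\mu_{\ell_j}(H_j)\le m\,\mu_{\ell_j}(\Phi\le\ell_{j+1})\le m\big(t(\ell_{j+1})-t(\ell_j)\big),$$
and the sum over $j$ is at most $m\tau$.

Under the gap assumption, (M) holds with $\alpha=e^{-\gamma m}$. Using $1+m\tau\le m(1+\tau)$ and $me^{-\gamma m/10}\le10/(e\gamma)$, we find
$$\Delta\le5N^2(1+\tau)^{4/3}\gamma^{-1/3}e^{-\gamma m/30}.$$
This is at most $\varepsilon$ under (5). ∎
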